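# SCALED FORWARD-BACKWARD ALGORITHM WITH NONVANISHING SCALINGS FOR THE SPLIT MONOTONE VARIATIONAL INCLUSION PROBLEM WITH SECTORIAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Guo proved that an inertial scaled forward-backward algorithm for the split monotone variational inclusion problem converges strongly when the effects of scaling and inertia are summable. We show that neither the deviation of the scaling from the identity nor the inertial parameter has to tend to zero, provided that the scaling acts on the whole displacement and the operators are sectorial of some angle $\phi<\pi/2$. This class contains all convex subdifferentials and all angle-bounded maximal monotone operators. For constant step sizes, slowly varying viscosity weights $\alpha_n$ and errors of order $o(\alpha_n)$, strong convergence holds for all scalings with $\|D_n-I\|\le\delta$ and all inertial parameters bounded by $\theta$, if $\delta+3\theta$ is below an explicit positive constant. Without inertia, step sizes that guarantee convergence exist if and only if $\delta<\min\{\cos\phi,\sqrt{1-\mu^2}\}$, where $\mu$ is the constant of the viscosity contraction. The proof rests on an $\ell^2$ maximal regularity inequality for nonlinear sectorial operators. For general monotone operators and vanishing scalings, our theorem contains that of Zheng and Guo.

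**Keywords.** Forward-backward algorithm; Split monotone variational inclusion problem; Scaling; Sectorial operator; Perturbation resilience.

## 1. Introduction

For $i=1,2$, let $H_i$ be a real Hilbert space, $B_i:H_i\to2^{H_i}$ a maximal monotone operator and $C_i:H_i\to H_i$ a $\nu_i$-inverse strongly monotone operator. Given a nonzero bounded linear operator $A:H_1\to H_2$, the split monotone variational inclusion problem (SMVIP) asks for a point of

$$\Omega=\{x\in H_1:\ 0\in(B_1+C_1)x,\ \ 0\in(B_2+C_2)Ax\}.\tag{1.1}$$

Normal cones $B_i$ with $C_i=0$ give the split feasibility problem. Subdifferentials $B_i$ with gradients $C_i$ give the split minimization problem.

The problem is due to Moudafi [2], who obtained weak convergence of the iteration

$$x_{n+1}=U(x_n+\gamma A^*(T-I)Ax_n),\qquad U=J_\lambda^{B_1}(I-\lambda C_1),\quad T=J_\varsigma^{B_2}(I-\varsigma C_2),$$

with $\varsigma=\lambda$. Inertial versions without scaling were studied in [3, 4]. Zheng and Guo [1] added scaling operators, errors and a contraction $f$:

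$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1})+e_n,\\ z_n=y_n+\gamma_nA^*\big(J_\varsigma^{B_2}(Ay_n-\varsigma D_{2,n}C_2Ay_n)-Ay_n\big),\\ x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J_\lambda^{B_1}(z_n-\lambda D_{1,n}C_1z_n).\end{cases}\tag{1.2}$$

Their Theorem 3.3 gives $x_n\to x^*=P_\Omega f(x^*)$. Besides the usual conditions on the parameters, it requires summability of

$$\theta_n\|x_n-x_{n-1}\|,\quad \|e_n\|,\quad \|(D_{1,n}-I)C_1z_n\|,\quad \|(D_{2,n}-I)C_2Ay_n\|,\quad |\alpha_n-\alpha_{n-1}|,\quad |\gamma_n-\gamma_{n-1}|.$$

The scaled iteration is thus a summable perturbation of the unscaled one.

Similar restrictions are standard for variable metric methods. Combettes and Vũ [5] assume that the metrics are monotone up to summable factors. Bonettini and Prato [6] and Salzo [7] also admit metrics that approach a multiple of the identity at a summable rate. The framework of [5] remains the basis of recent work such as [8]. For the anchored proximal point method, Tian and Wang [9] allow relative errors whose squares are summable or $o(\alpha_n)$.

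Scalings that never settle have been handled in two ways. One is to add a projection, a momentum correction or a safeguard [10, 11, 12]. The other is to use an objective function as a Lyapunov function, as in the regularized quasi-Newton methods of [13]. The second way is not directly available here, since $I-U$ need not be a gradient even for convex minimization.

In this paper we let a further operator $D_n$ scale the whole displacement produced by (1.2), with no correction or safeguard. We obtain the following.

1. Suppose that $B_i,C_i$ are sectorial of angle $\phi<\pi/2$ (Definition 2.4), $\gamma_n$ is constant, $1/\alpha_{n+1}-1/\alpha_n\to0$ and the errors are $o(\alpha_n)$. Then $x_n\to x^*$ for arbitrary $D_n$ and $\theta_n$ within explicit, dimension-free bounds. The $D_n$ need not be self-adjoint, convergent or related to one another (Theorem 3.4).
2. In this setting the supremum over the step sizes of the admissible $\sup_n\|D_n-I\|$ is exactly $\min\{\cos\phi,\sqrt{1-\mu^2}\}$ (Corollary 3.6). For split minimization with constant $f$, any uniformly bounded and uniformly positive definite scalings are therefore admissible with suitable step sizes.
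3. For general monotone operators, Theorem 3.4 admits vanishing scalings and contains [1, Theorem 3.3]. This part is a routine extension in the spirit of [9]. The new content lies in items 1 and 2.

The main tool is Lemma 2.7, a nonlinear discrete counterpart of de Simon's maximal regularity theorem [14]. The idea of testing an evolution equation against a Hilbert transform goes back to Kaplan [15]. Our sector condition resembles the multiplier inequalities of Zames and Falb [16].

Section 2 collects known facts and develops the theory of sectorial operators. Section 3 contains the algorithm, its convergence and its perturbation resilience. Section 4 shows by examples that the threshold is sharp and that the scalings inside (1.2) cannot in general be kept away from the identity.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $J_\lambda^B=(I+\lambda B)^{-1}$. For $L>0$, let $\mathcal C(L)$ be the class of $(1/L)$-inverse strongly monotone maps, that is, maps $F$ with

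$$\|Fx-Fy\|^2\le L\langle Fx-Fy,x-y\rangle\qquad(x,y\in H).$$

**Lemma 2.1** ([17, 18]).

(i) *$I-J_\lambda^B\in\mathcal C(1)$ for maximal monotone $B$. A map $S$ is nonexpansive if and only if $I-S\in\mathcal C(2)$.*

(ii) *If $F_i\in\mathcal C(L_i)$, then $F_1+F_2\in\mathcal C(L_1+L_2)$ and $\gamma A^*F_1A\in\mathcal C(\gamma\|A\|^2L_1)$ for $\gamma>0$.*

(iii) *If $F_i\in\mathcal C(L_i)$ with $L_i<2$, then*

$$I-(I-F_2)(I-F_1)\in\mathcal C(L),\qquad L=\frac{4(L_1+L_2-L_1L_2)}{4-L_1L_2}<2.$$

*If $F_1,F_2$ have a common zero, the zeros of this map are exactly their common zeros.*

(iv) *If $S$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.2** ([19]). *Let $S$ be nonexpansive with $\operatorname{Fix}S\ne\emptyset$, and let $f$ be a contraction. As $\alpha\downarrow0$, the fixed point of $\alpha f+(1-\alpha)S$ converges strongly to the unique $x^*$ with $x^*=P_{\operatorname{Fix}S}f(x^*)$.*

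**Lemma 2.3** ([20]). *Let $\omega_n\ge0$ and $\omega_{n+1}\le(1-t_n)\omega_n+t_n\sigma_n+b_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, $\limsup\sigma_n\le0$ and $\sum|b_n|<\infty$. Then $\omega_n\to0$.*

A *loop* is a Lipschitz $2\pi$-periodic map $x:\mathbb R\to H$. Let $\hat x_k$ be its Fourier coefficients in the complexification of $H$, whose inner product is linear in the first argument. Let $\|\cdot\|_2$ be the $L^2$ norm for the measure $dt/2\pi$ on a period. For a loop $x$ and a periodic $w\in L^2$, put

$$[w,x]=2\sum_{k\ge1}k\langle\hat w_k,\hat x_k\rangle\in\mathbb C.$$

On loops this is a positive semidefinite Hermitian pairing, so it obeys the Cauchy–Schwarz inequality. Parseval's identity gives

$$|[w,x]|\le\|w\|_2\|x'\|_2,\qquad [x',x]=\mathrm i\|x'\|_2^2,\qquad \operatorname{Im}[w,x]=\frac1{2\pi}\int_0^{2\pi}\langle w,x'\rangle\,dt.\tag{2.1}$$

Since $\int_0^\infty(1-\cos kh)h^{-2}dh=\pi k/2$, it also gives, for loops $w$ and $x$,

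$$\operatorname{Re}[w,x]=\frac1{2\pi^2}\int_0^\infty\!\!\int_0^{2\pi}\langle w(t+h)-w(t),x(t+h)-x(t)\rangle\,dt\,\frac{dh}{h^2}.$$

Hence $\operatorname{Re}[w,x]\ge0$ if $(x(t),w(t))$ stays in the graph of a monotone operator. For the same reason,

$$[Fx,Fx]\le L\operatorname{Re}[Fx,x]\ \text{ if }F\in\mathcal C(L),\qquad [fx,fx]\le\mu^2[x,x]\ \text{ if $f$ is $\mu$-Lipschitz}.\tag{2.2}$$

**Definition 2.4.** Let $0\le\phi<\pi/2$ and $\Sigma_\phi=\{re^{\mathrm i\psi}:r\ge0,\ |\psi|\le\phi\}$. A monotone operator $B$ is *$\phi$-sectorial* if $[w,x]\in\Sigma_\phi$ for all loops $x,w$ with $w(t)\in Bx(t)$ for every $t$.

The next lemma identifies familiar members of this class.

**Lemma 2.5.**

(i) *The subdifferential of a proper lower semicontinuous convex function is $0$-sectorial.*

(ii) *If $f$ is a $\mu$-contraction, then $I-f$ is $\arcsin\mu$-sectorial.*

(iii) *Let $F:H\to H$ be monotone and Lipschitz. Suppose that, for every finite-dimensional subspace $E$, the Jacobian $J$ of $P_EF|_E$ satisfies almost everywhere*

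$$\langle Ju,v\rangle-\langle Jv,u\rangle\le\tan\phi\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\qquad(u,v\in E).\tag{2.3}$$

*Then $F$ is $\phi$-sectorial.*

(iv) *Let $B$ be maximal monotone and angle-bounded in the sense of [21]: for some $\sigma>1/4$,*

$$\langle u_1-u_3,x_3-x_2\rangle\le\sigma\langle u_1-u_2,x_1-x_2\rangle\qquad\text{whenever }u_j\in Bx_j.$$

*Then $B$ is $\phi$-sectorial with $\cos\phi=1/(2\sqrt\sigma)$.*

*Proof.* (i) For any partition of a period, the subgradient inequality gives

$$\sum_j\langle w(t_j),x(t_{j+1})-x(t_j)\rangle\le0\le\sum_j\langle w(t_{j+1}),x(t_{j+1})-x(t_j)\rangle.$$

Both sums tend to $\int_0^{2\pi}\langle w,x'\rangle dt$ as the mesh tends to zero. So $\operatorname{Im}[w,x]=0$.

(ii) By (2.2), $|[fx,x]|\le\mu[x,x]$. Thus $[x-fx,x]$ lies in the disc of radius $\mu[x,x]$ centered at $[x,x]$, and this disc lies in $\Sigma_{\arcsin\mu}$.

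(iii) By (2.1), we may replace a loop by its Fourier partial sums. So let $x$ be a trigonometric polynomial. Its range lies in a finite-dimensional subspace $E$, and we may replace $F$ by $P_EF|_E$. Mollification preserves (2.3), which is linear in $J$, so we may also assume that $F$ is smooth.

Let $X=\sum_kr^{|k|}\hat x_ke^{\mathrm ikt}$ be the harmonic extension of $x$ to the unit disc. Write $X_1,X_2$ for its Cartesian partial derivatives and $J=F'(X)$. The formulas of Stokes and Green yield

$$2\pi\operatorname{Im}[Fx,x]=\iint\big(\langle JX_1,X_2\rangle-\langle JX_2,X_1\rangle\big),$$

$$2\pi\operatorname{Re}[Fx,x]=\int_0^{2\pi}\langle Fx,\partial_rX|_{r=1}\rangle\,dt=\iint\big(\langle JX_1,X_1\rangle+\langle JX_2,X_2\rangle\big).$$

Apply (2.3) to $(X_1,X_2)$ and to $(X_2,X_1)$.

(iv) The Yosida approximation $B_\varepsilon$ is Lipschitz and has graph $\{(x+\varepsilon u,u):u\in Bx\}$. It is angle-bounded with the same $\sigma$, because $\langle u_1-u_3,u_3-u_2\rangle\le\frac14\|u_1-u_2\|^2$.

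Let $J$ be a Jacobian of $P_EB_\varepsilon|_E$ and $q(a)=\langle Ja,a\rangle$. Linearizing the angle bound gives $\langle Ja,b\rangle\le\sigma q(a)+q(b)$. Rescaling $a$ and $b$ turns this into

$$\langle Ja,b\rangle\le\frac{q(a)+q(b)}{2\cos\phi}.$$

Add the instances $(a,b)=(u,\,u\cos\phi+v\sin\phi)$ and $(a,b)=(v,\,v\cos\phi-u\sin\phi)$. We get

$$\cos\phi\,(q(u)+q(v))+\sin\phi\,(\langle Ju,v\rangle-\langle Jv,u\rangle)\le\frac{q(u)+q(v)}{\cos\phi},$$

which is (2.3). By (iii), $[w,x+\varepsilon w]\in\Sigma_\phi$ for all loops with $w(t)\in Bx(t)$. Let $\varepsilon\to0$. ∎

**Lemma 2.6.**

(i) *Let $B$ and $F$ be $\phi$-sectorial, with $B$ maximal monotone and $F$ Lipschitz. Then $B+F$, $\lambda B$, $A^*FA$ and $I-J_\lambda^B$ are $\phi$-sectorial for $\lambda>0$.*

(ii) *Let $F_i\in\mathcal C(L_i)$ be $\phi$-sectorial, with $L_i<2$, and put $\varepsilon=\frac12\sqrt{L_1L_2}$. Then $I-(I-F_2)(I-F_1)$ is $\phi'$-sectorial, where*

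$$1+\tan\phi'=\frac{1+\tan\phi}{1-\varepsilon}.$$

*Proof.* (i) The set $\Sigma_\phi$ is a convex cone, and $[A^*FAx,x]=[FAx,Ax]$. If $y=J_\lambda^Bx$ and $w=x-y$, then $w\in\lambda By$ and $[w,x]=[w,y]+[w,w]$.

(ii) For a loop $x$, put $w_1=F_1x$, $y=x-w_1$ and $w_2=F_2y$. The composite map sends $x$ to $w_1+w_2$, and

$$[w_1+w_2,x]=[w_1,x]+[w_2,y]+[w_2,w_1].$$

The first two terms lie in $\Sigma_\phi$. Call their real parts $r_1,r_2$, and let $r=r_1+r_2$. By (2.2),

$$|[w_2,w_1]|\le\sqrt{L_1L_2r_1r_2}\le\varepsilon r.$$

So the sum has real part at least $(1-\varepsilon)r$ and imaginary part of modulus at most $(\tan\phi+\varepsilon)r$. ∎

The following lemma bounds the steps of an arbitrary sequence by its defect as an orbit of $I-F$. The norm of a finite sequence of vectors is always its $\ell^2$ norm.

**Lemma 2.7.** *Let $F\in\mathcal C(L)$ be $\psi$-sectorial, with $L<2$, and let $I-F$ be $(1-a)$-Lipschitz, with $0<a\le1$. For any $q_0,\dots,q_m\in H$, put*

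$$d_n=q_{n+1}-q_n,\qquad \xi_n=d_n+Fq_n\qquad(0\le n<m).$$

*Then*

$$\frac{2-L}{2+L}\cos\psi\,\|d\|\le\|\xi\|+\frac3{\sqrt a}\|Fq_0\|.\tag{2.4}$$

*Proof.* We treat loops first, then periodic sequences, and then finite sequences.

Let $x$ be a loop and $c>0$. By (2.1),

$$[cx'+Fx,x]\in\mathrm ic\|x'\|_2^2+\Sigma_\psi.$$

Every point of this set has modulus at least $c\|x'\|_2^2\cos\psi$. Using (2.1) again,

$$\cos\psi\,\|cx'\|_2\le\|cx'+Fx\|_2.\tag{2.5}$$

Next, let $(q_n)_{n\in\mathbb Z}$ have period $P$, with all sums and norms taken over one period. Put $b_n=Fq_{n+1}-Fq_n$ and $\mathcal E=\sum\langle b_n,d_n\rangle$. Then $\|b\|^2\le L\mathcal E$. Periodicity gives $\sum\langle b_n,Fq_n\rangle=-\frac12\|b\|^2$. Hence

$$\mathcal E=\sum\langle b_n,\xi_n\rangle+\tfrac12\|b\|^2\le\sqrt{L\mathcal E}\,\|\xi\|+\tfrac12L\mathcal E,$$

so that $\sqrt{L\mathcal E}\le\frac{2L}{2-L}\|\xi\|$.

Interpolate by $q(n+s)=q_n+sd_n$ for $0\le s\le1$. By monotonicity along this segment,

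$$\|Fq(n+s)-Fq_n\|^2\le Ls\langle Fq(n+s)-Fq_n,d_n\rangle\le L\langle b_n,d_n\rangle.$$

Now (2.5), with time rescaled, gives

$$\cos\psi\,\|d\|\le\|q'+Fq\|_{L^2(0,P)}\le\|\xi\|+\sqrt{L\mathcal E}\le\frac{2+L}{2-L}\|\xi\|.\tag{2.6}$$

Finally, we embed a finite sequence in a periodic one. By the contraction principle, $F$ is bijective and $F^{-1}$ is $(1/a)$-Lipschitz. Let $p=F^{-1}(0)$ and $l=\lceil1/a\rceil\le2/a$. Prepend the points

$$q_{-j}=F^{-1}\big((1-j/l)Fq_0\big),\qquad1\le j\le l,$$

so that $q_{-l}=p$. For $-l\le n<0$, both $\|d_n\|$ and $\|Fq_n\|$ are at most $\|Fq_0\|$. These indices therefore add at most $2\sqrt l\,\|Fq_0\|\le3\|Fq_0\|/\sqrt a$ to $\|\xi\|$.

Append $q_{n+1}=q_n-Fq_n$ for $m\le n<M$, and then $q_{M+1}=p$. The appended defects are zero except for the last, which tends to zero as $M\to\infty$ because $q_M\to p$. Apply (2.6) to the resulting periodic sequence and let $M\to\infty$. ∎

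## 3. Algorithms and the Convergence Analyses

We state the algorithm and prove its convergence in subsection 3.1. Perturbations are discussed in subsection 3.2.

### 3.1. The scaled forward-backward algorithm

Starting from $x_0,x_1\in H_1$, compute

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1})+e_n,\\ z_n=y_n+\gamma_nA^*\big(J_\varsigma^{B_2}(Ay_n-\varsigma D_{2,n}C_2Ay_n)-Ay_n\big),\\ w_n=\alpha_nf(y_n)+(1-\alpha_n)J_\lambda^{B_1}(z_n-\lambda D_{1,n}C_1z_n),\\ x_{n+1}=y_n+\kappa D_n(w_n-y_n),\qquad n\ge1.\end{cases}\tag{3.1}$$

The bounded linear operators $D_n,D_{1,n},D_{2,n}$ may depend on the previous iterates in any way. For $\kappa=1$ and $D_n=I$, this is (1.2). Put

$$\varrho_n=\|(D_{1,n}-I)C_1z_n\|+\|(D_{2,n}-I)C_2Ay_n\|.$$

**Assumption 3.1.**

(i) The operators are as in (1.1), $\Omega\ne\emptyset$, and $f$ is a $\mu$-contraction with $0\le\mu<1$.

(ii) $\lambda\in(0,2\nu_1)$, $\varsigma\in(0,2\nu_2)$, $\kappa\in(0,1]$ and $0<\inf\gamma_n\le\sup\gamma_n<\big(2-\frac{\varsigma}{2\nu_2}\big)\|A\|^{-2}$.

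(iii) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

For $\gamma$ in the range of (ii), define

$$\varepsilon_1=\tfrac12\sqrt{\lambda/\nu_1},\qquad \varepsilon_2=\tfrac12\sqrt{\varsigma/\nu_2},\qquad L_1=\frac1{1-\varepsilon_1^2},\qquad L_2=\frac{\gamma\|A\|^2}{1-\varepsilon_2^2},$$

$$\varepsilon_3=\tfrac12\sqrt{L_1L_2},\qquad L_*=\frac{4(L_1+L_2-L_1L_2)}{4-L_1L_2}.$$

Then $L_1,L_2,L_*<2$. Given $\phi\in[0,\pi/2)$, define $\phi_*\in[\phi,\pi/2)$ and $\rho_*>0$ by

$$1+\tan\phi_*=\frac{1+\tan\phi}{(1-\max\{\varepsilon_1,\varepsilon_2\})(1-\varepsilon_3)},\qquad \rho_*=\frac{2-\kappa L_*}{2+\kappa L_*}\min\{\cos\phi_*,\sqrt{1-\mu^2}\}.\tag{3.2}$$

We consider two alternative sets of conditions.

**Assumption 3.2 (nonvanishing scalings).**

(i) $B_1,B_2,C_1,C_2$ are $\phi$-sectorial.

(ii) $\gamma_n\equiv\gamma$ and $1/\alpha_{n+1}-1/\alpha_n\to0$.

(iii) There are $\delta,\theta\ge0$ with $\delta+3\theta<\rho_*$, and numbers $\epsilon_n=o(\alpha_n)$, such that

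$$\|D_n-I\|\le\delta,\qquad \|y_n-x_n\|\le\theta\|x_n-x_{n-1}\|+\epsilon_n,\qquad \varrho_n\le\epsilon_n.$$

For example, (ii) holds for $\alpha_n=(n+1)^{-r}$ with $0<r<1$. The last two bounds in (iii) hold if $|\theta_n|\le\theta$, $D_{i,n}=I$ and $\|e_n\|=o(\alpha_n)$.

Call a nonnegative sequence *negligible* if it is bounded by the sum of an $o(\alpha_n)$ sequence and a summable sequence.

**Assumption 3.3 (vanishing scalings).** The sequence $\|y_n-x_n\|+\varrho_n+\|D_n-I\|^2$ is negligible.

Write $S_\gamma=U(I-\gamma A^*(I-T)A)$.

**Theorem 3.4.** *Let Assumption 3.1 hold, together with either Assumption 3.2 or Assumption 3.3. Then the sequence $\{x_n\}$ of (3.1) converges strongly to the point $x^*\in\Omega$ with $x^*=P_\Omega f(x^*)$. Under Assumption 3.2, moreover,*

$$\frac1{\lceil1/\alpha_n\rceil}\sum_{k=n}^{n+\lceil1/\alpha_n\rceil-1}\|y_k-S_\gamma y_k\|^2=O(\alpha_n^2).\tag{3.3}$$

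*Proof.* The letter $c$ denotes positive constants that may change from line to line.

By Lemma 2.1,

$$I-U\in\mathcal C(L_1),\qquad \gamma A^*(I-T)A\in\mathcal C(L_2),\qquad I-S_\gamma\in\mathcal C(L_*).$$

If $A^*(I-T)Ax=0$ and $p\in\Omega$, then $\langle(I-T)Ax,Ax-Ap\rangle=0$. Inverse strong monotonicity then gives $TAx=Ax$. Hence $\operatorname{Fix}S_\gamma=\Omega$ by Lemma 2.1(iii).

Put $G_n=I-\alpha_nf-(1-\alpha_n)S_{\gamma_n}$. Since $U$ and the resolvents are nonexpansive,

$$\|w_n-y_n+G_ny_n\|\le c\varrho_n.\tag{3.4}$$

**Part I. Assumption 3.2 holds.** Write $S=S_\gamma$ and $t=\theta/(1-\theta)$. Fix $\rho\in(\delta+3\theta,\rho_*)$. Then $t<1/2$ and

$$\chi:=\rho(1-t)-\delta-t\ge\frac{\rho-\delta-3\theta}{1-\theta}>0.$$

*Step 1. The regularized operators.* Let $\eta=\kappa(1-\delta^2)$ and

$$F_n=\eta G_n=\eta\big((1-\alpha_n)(I-S)+\alpha_n(I-f)\big).$$

Apply Lemma 2.6 to $U$, to $T$ and then to $S$. It shows that $I-S$ is $\phi_*$-sectorial. By Lemma 2.5(ii), $F_n$ is therefore sectorial of angle $\max\{\phi_*,\arcsin\mu\}$.

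Also $F_n\in\mathcal C(\kappa(L_*+2\alpha_n))$, and $I-F_n$ is $(1-a_n)$-Lipschitz with $a_n=\eta(1-\mu)\alpha_n$. So for all large $n$, inequality (2.4) holds for $F_n$ with the constant $\rho$ on its left side. By Lemma 2.2, the zero $p_n$ of $F_n$ tends to $x^*$.

Put

$$s_n=x_{n+1}-y_n,\qquad h_n=x_n-x_{n-1},\qquad d_n=y_{n+1}-y_n,\qquad Q_n=\frac{\|F_ny_n\|+\|h_n\|}{\alpha_n}.$$

If $s=D_nv$, then

$$\|s-(1-\delta^2)v\|^2=\delta^2\|s\|^2+(1-\delta^2)\big(\|s-v\|^2-\delta^2\|v\|^2\big)\le\delta^2\|s\|^2.$$

Taking $v=\kappa(w_n-y_n)$ and using (3.4), we get

$$\|s_n+F_ny_n\|\le\delta\|s_n\|+c\epsilon_n.\tag{3.5}$$

*Step 2. An estimate on a window.* Fix $K\ge2$. For an index $N$, let

$$\alpha=\alpha_N,\qquad m=\lceil K/\alpha\rceil,\qquad W=\{N,\dots,N+m-1\}.$$

Let $\|\cdot\|_W$ be the $\ell^2$ norm over $n\in W$. In this step, constants do not depend on $K$ or $N$, and $o(\cdot)$ refers to $N\to\infty$ with $K$ fixed.

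Assumption 3.2(ii) gives $|1/\alpha_n-1/\alpha|=o(m)$ for $N\le n\le N+m$. Hence, uniformly on this range,

$$\alpha_n=(1+o(1))\alpha,\qquad\epsilon_n=o(\alpha).$$

Let $R$ stand for any quantity bounded by $o(1)\big(\sqrt\alpha(1+Q_N)+\|s\|_W\big)$.

We have $\|h_{n+1}\|\le\|s_n\|+\theta\|h_n\|+\epsilon_n$ and $\|h_N\|\le\alpha Q_N$. Minkowski's inequality gives

$$\|(h_{n+1})\|_W\le\frac{\|s\|_W}{1-\theta}+R.$$

Since $d_n-s_n=y_{n+1}-x_{n+1}$, it follows that

$$\|d-s\|_W\le t\|s\|_W+R.\tag{3.6}$$

Next, $\|y_N-p_N\|\le\|F_Ny_N\|/a_N\le cQ_N$. Thus

$$\|y_n-p_N\|\le cQ_N+\sqrt m\,\|d\|_W\qquad(n\in W).\tag{3.7}$$

We have $(F_n-F_N)y=\eta(\alpha_n-\alpha)(Sy-f(y))$. The map $S-f$ is Lipschitz and $\{p_N\}$ is bounded. So (3.6) and (3.7) give

$$\|((F_n-F_N)y_n)\|_W\le o(\alpha)\sqrt m\,(1+Q_N)+o(\alpha)\,m\,\|d\|_W\le R.$$

Together with (3.5) and (3.6), this shows that the defects

$$\xi_n=d_n+F_Ny_n=(d_n-s_n)+(s_n+F_ny_n)+(F_N-F_n)y_n$$

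satisfy $\|\xi\|_W\le(\delta+t)\|s\|_W+R$.

Apply Lemma 2.7 to $F_N$ and $y_N,\dots,y_{N+m}$. By (3.6), $\|d\|_W\ge(1-t)\|s\|_W-R$, so

$$\chi\|s\|_W\le c\sqrt\alpha\,Q_N+R.$$

For large $N$, the multiple of $\|s\|_W$ contained in $R$ is absorbed on the left. This leaves

$$\|s\|_W\le c\sqrt\alpha\,(Q_N+o(1)).$$

By the preceding estimates, $\|d\|_W$, $\|(h_n)\|_W$ and $\|(F_ny_n)\|_W$ obey bounds of the same form. Hence there is $c_0$, independent of $K$, such that for all large $N$,

$$\sum_{n\in W}Q_n^2\le\frac{c_0}{\alpha}(Q_N+o(1))^2,\qquad \max_{n\in W}\|y_n-p_N\|\le c\sqrt K\,(Q_N+o(1)).\tag{3.8}$$

*Step 3. Passing from window to window.* Take $K=\max\{2,8c_0\}$. The set $W\setminus\{N\}$ has at least $K/(2\alpha)$ elements. By (3.8), one of them, $N'$, satisfies

$$Q_{N'}\le\tfrac12Q_N+o(1).$$

Start from a large $N_1$ and repeat this choice. We obtain $N_1<N_2<\cdots$ such that $N_{j+1}$ lies in the window of $N_j$ and $Q_{N_j}\to0$. These windows cover all $n\ge N_1$.

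The second bound in (3.8) and $p_{N_j}\to x^*$ now give $y_n\to x^*$. The first bound gives $\|h_n\|\le\alpha_nQ_n\to0$. Therefore $y_n-x_n\to0$ and $x_n\to x^*$.

It remains to prove (3.3). Since $\{y_k\}$ is bounded, $\|y_k-Sy_k\|\le c\alpha_k(1+Q_k)$ for large $k$. Given a large $n$, choose $j$ with $N_j\le n<N_{j+1}$. The indices in (3.3) lie in the window of $N_j$ formed with $K+3$ in place of $K$. Now (3.8) for that window yields (3.3).

**Part II. Assumption 3.3 holds.** Put

$$F_n=\kappa G_n,\qquad v_n=F_ny_n-F_nx^*,\qquad\omega_n=\|x_n-x^*\|^2.$$

For large $n$, the map $F_n$ is $\kappa(1-\mu)\alpha_n$-strongly monotone and belongs to $\mathcal C(L)$ for one fixed $L<2$. Hence there is $b\in(0,1)$ with

$$\|y_n-x^*-v_n\|^2\le\|y_n-x^*\|^2-(2-L)\langle v_n,y_n-x^*\rangle\le(1-b\alpha_n)\|y_n-x^*\|^2-2b\|v_n\|^2.$$

By (3.4) and $F_nx^*=\kappa\alpha_n(x^*-f(x^*))$,

$$x_{n+1}-x^*=(y_n-x^*-v_n)+\kappa\alpha_n(f(x^*)-x^*)+r_n,$$

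where $\|r_n\|\le\|D_n-I\|(\|v_n\|+c\alpha_n)+c\varrho_n$. Use $\|u+u'\|^2\le\|u\|^2+2\langle u',u+u'\rangle$ and

$$2\|D_n-I\|\|v_n\|\sqrt{\omega_{n+1}}\le b\|v_n\|^2+b^{-1}\|D_n-I\|^2\omega_{n+1}.$$

For large $n$, this gives

$$\omega_{n+1}\le(1-b\alpha_n)\omega_n+\alpha_n\sigma_n+\beta_n(1+\omega_n+\omega_{n+1}),\tag{3.9}$$

where $\{\beta_n\}$ is negligible and

$$\sigma_n=2\kappa\langle f(x^*)-x^*,x_{n+1}-x^*\rangle-b\|v_n\|^2/\alpha_n.$$

We first show boundedness. Choose $M\ge1$ such that $\omega_{n+1}\ge M$ implies $\sigma_n\le\frac b2\omega_{n+1}$. For large $n$, we have $b\alpha_n\le\frac12$ and $3\beta_n\le\frac b2\alpha_n+\beta_n'$, with $\{\beta'_n\}$ nonnegative and summable. Let $M_n=\max\{M,\omega_n\}$. If $\omega_{n+1}>M_n$, then (3.9) gives

$$(1-b\alpha_n-\beta_n')\omega_{n+1}\le(1-b\alpha_n)M_n.$$

So $M_{n+1}\le M_n/(1-2\beta_n')$ for all large $n$, and $\{\omega_n\}$ is bounded.

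Suppose that $\sigma_n\ge\tau>0$ along a subsequence. Along it $v_n\to0$, and therefore $y_n-S_{\gamma_n}y_n\to0$ and $x_{n+1}-y_n\to0$. Pass to a further subsequence with $\gamma_n\to\gamma$ and $y_n\rightharpoonup q$. Then $y_n-S_\gamma y_n\to0$, so $q\in\Omega$ by Lemma 2.1(iv). This gives

$$\tau\le2\kappa\langle f(x^*)-x^*,q-x^*\rangle\le0,$$

a contradiction. Thus $\limsup\sigma_n\le0$, and Lemma 2.3 applied to (3.9) yields $\omega_n\to0$. ∎

**Remark 3.5.** (a) The hypotheses of [1, Theorem 3.3] imply Assumptions 3.1 and 3.3 with $\kappa=1$ and $D_n=I$. So Theorem 3.4 contains that result, and the summability of $|\alpha_n-\alpha_{n-1}|$ and $|\gamma_n-\gamma_{n-1}|$ is not needed.

(b) Assumption 3.2 does not require small steps. For the split feasibility problem, $\phi=0$ and the $\nu_i$ may be taken arbitrarily large. With $\gamma=\|A\|^{-2}$, $\kappa=1$ and $\mu\le1/\sqrt2$, it suffices that $\delta+3\theta<\sqrt2/10$.

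Call (3.1) *exact* if $\theta_n=0$, $e_n=0$ and $D_{1,n}=I$, $D_{2,n}=I$.

**Corollary 3.6.** *Fix $\nu_1,\nu_2,\|A\|>0$, $\phi\in[0,\pi/2)$, $\mu\in[0,1)$ and $\delta\ge0$. Fix $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $1/\alpha_{n+1}-1/\alpha_n\to0$. The following are equivalent.*

(i) *$\delta<\min\{\cos\phi,\sqrt{1-\mu^2}\}$.*

(ii) *There are $\lambda,\varsigma,\kappa$ and $\gamma_n\equiv\gamma$ as in Assumption 3.1 for which the exact algorithm converges strongly to $x^*$ for every solvable $\phi$-sectorial problem with these constants, every $\mu$-contraction, every starting point and all $D_n$ with $\|D_n-I\|\le\delta$.*

*The equivalence remains true if the $D_n$ are required to be self-adjoint.*

*Proof.* The condition on $\alpha_n$ gives $1/\alpha_n=o(n)$, so $\sum\alpha_n=\infty$. As $\lambda,\varsigma,\gamma,\kappa\to0$, formula (3.2) gives $\rho_*\to\min\{\cos\phi,\sqrt{1-\mu^2}\}$. So (i) implies (ii) by Theorem 3.4. The converse is Example 4.1 below. ∎

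**Corollary 3.7.** *Let Assumption 3.1(i) hold, with $B_i$ subdifferentials and $C_i$ gradients of convex functions. Let $\alpha_n$ be as in Corollary 3.6, and suppose that*

$$0<\underline d\le\overline d,\qquad\mu<\frac{2\sqrt{\underline d\,\overline d}}{\underline d+\overline d}.$$

*The last inequality always holds for constant $f$. Then, for all sufficiently small $\lambda,\varsigma,\gamma,\kappa$, the exact algorithm converges strongly to $x^*$ for every self-adjoint sequence with $\underline dI\preceq D_n\preceq\overline dI$.*

*Proof.* Here $\phi=0$ by Lemma 2.5(i). Divide $D_n$ by $(\underline d+\overline d)/2$ and multiply $\kappa$ by the same number. We may then take $\delta=(\overline d-\underline d)/(\overline d+\underline d)$, which is less than $\sqrt{1-\mu^2}$. Argue as in Corollary 3.6. ∎

### 3.2. Perturbation resilience

In superiorization, the iterates are shifted by $\beta_nv_n$, where $\|v_n\|\le1$ and usually $\sum\beta_n<\infty$. Such shifts are covered by Assumption 3.3. For sectorial problems, their length may instead be a fixed fraction of the last step.

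**Corollary 3.8.** *Let Assumption 3.1 and Assumption 3.2(i), (ii) hold. In (3.1), take $D_{i,n}=I$ and $e_n=\beta_nv_n$ with $\|v_n\|\le1$. Suppose that*

$$\|D_n-I\|\le\delta,\qquad|\theta_n|\le\bar\theta,\qquad0\le\beta_n\le\beta\|x_n-x_{n-1}\|+o(\alpha_n),\qquad\delta+3(\bar\theta+\beta)<\rho_*.$$

*Then $x_n\to x^*$.*

*Proof.* Assumption 3.2(iii) holds with $\theta=\bar\theta+\beta$. ∎

The corollary includes the geometric sizes $\beta_n=ac^n$, $0<c<1$, because $\alpha_n\ge1/n$ for large $n$. It also includes nonsummable sizes such as $\beta_n=\alpha_n/\log(n+1)$.

## 4. Examples

**Example 4.1 (the threshold is sharp).** Let $\delta\ge\min\{\cos\phi,\sqrt{1-\mu^2}\}$, and fix any admissible step sizes. Take $H_1=H_2=\mathbb R^2=\mathbb C$, let $A$ be a positive multiple of $I$ with the prescribed norm, and let $B_1=B_2=C_2=0$. Below, $C_1$ and $f$ are multiplications by complex numbers, and $x^*=0$.

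The exact algorithm then has $w_n-y_n=-g_nx_n$ for some $g_n\in\mathbb C\setminus\{0\}$. Let $D_n$ be multiplication by $1-\delta\bar g_n/|g_n|$. Then $\|D_n-I\|=\delta$ and

$$x_{n+1}=(1-\kappa g_n+\kappa\delta|g_n|)\,x_n.\tag{4.1}$$

Start from $x_1\ne0$.

*Case 1: $\delta\ge\sqrt{1-\mu^2}$.* Put $\psi=\arcsin\mu$, $C_1=0$ and $f=1-\cos\psi\,e^{\mathrm i\psi}$, so that $|f|=\mu$. Then $g_n=\alpha_n\cos\psi\,e^{\mathrm i\psi}$. The factor in (4.1) has real part

$$1+\kappa|g_n|(\delta-\cos\psi)\ge1.$$

So $|x_n|\ge|x_1|$ for all $n$, and $x_n\not\to x^*$.

*Case 2: $\cos\phi\le\delta<\sqrt{1-\mu^2}$.* Here $\phi>0$. Put $f=0$ and $C_1=\nu_1^{-1}\cos\phi\,e^{\mathrm i\phi}$. This operator is $\nu_1$-inverse strongly monotone, and it is $\phi$-sectorial by Lemma 2.5(iii). We have $g_n=\alpha_n+(1-\alpha_n)\lambda C_1$.

The factors in (4.1) are not real, so they never vanish. They converge to a nonreal number with real part at least $1$. Hence $|x_n|\to\infty$.

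In both cases $D_n-I$ is $\delta$ times a rotation. Replace that rotation by the reflection of the plane that has the same effect on $w_n-y_n$. The iterates do not change, and $D_n$ becomes symmetric with eigenvalues $1\pm\delta$.

Letting $\phi\to\pi/2$ in Case 2 shows that no positive $\delta$ works for all monotone problems. Thus Assumption 3.2(i) cannot simply be dropped.

**Example 4.2 (the position of the scaling matters).** Let $H_1=H_2=\mathbb R$, $A=I$, $B_2=C_2=0$, $B_1x=x-1$ and $C_1x=1$. All four operators are $0$-sectorial, and $\Omega=\{0\}$. Run (1.2) with $f=0$, $\theta_n=e_n=0$ and $D_{1,n}=1+\delta$, where $\delta>0$. Then

$$x_{n+1}=(1-\alpha_n)\frac{x_n-\lambda\delta}{1+\lambda},$$

so $x_n\to-\delta\notin\Omega$. A nonvanishing scaling of the forward step alone can therefore change the limit, however small $\delta$ is. This is why the nonvanishing scaling in (3.1) acts on the whole displacement.

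## 5. Conclusion

For sectorial operators, slowly varying weights and errors of order $o(\alpha_n)$, the summability conditions on scaling and inertia can be replaced by one explicit uniform bound, once the scaling is applied to the whole displacement. The supremum of the scaling tolerance over the step sizes is exactly $\min\{\cos\phi,\sqrt{1-\mu^2}\}$.

We do not claim that $\rho_*$ is optimal for each fixed choice of step sizes, nor that the factor $3$ in front of $\theta$ is optimal. The weights $\alpha_n=c/n$ are covered only in the case of vanishing scalings.
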